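# Tracking a Slow Markov Chain under a Mean Sensing Budget: A Log-Star Law and Constant-Factor Optimal Activation on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sensor activation for tracking a finite Markov chain with switching rate $\varepsilon$, under a constraint on the mean number of active sensors. The model is known, and the sensors come from a fixed finite catalogue of Gaussian types and satisfy a separation condition.

For a fusion center, and for a single-hop network without one, we find the optimal mean-squared error as $\varepsilon\to0$ at a fixed budget. The leading constant is exact, uniformly in the number of sensors. If at least $\ln(1/\varepsilon)$ sensors separate each pair of states, the error is of order $\varepsilon\log^*(1/\varepsilon)$, where $\log^*$ is the iterated logarithm. Data-independent schedules and per-slot budgets cannot do better than order $\varepsilon\ln(1/\varepsilon)$.

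For multi-hop networks with unit link delays and unrestricted messages, we characterize the optimal error up to a constant factor, and construct in polynomial time a policy that attains it within such a factor. The factor depends on the generator of the chain and on the catalogue. It does not depend on the graph, the budget or $\varepsilon$.

## I. Introduction

A sensor network that monitors a slowly changing system spends most of its energy confirming that nothing has happened. Chattopadhyay and Mitra [1] formalized the resulting tradeoff: minimize the time-averaged mean-squared error (MSE) subject to a bound on the mean number of active sensors. They posed the problem both for a fusion center and for a multi-hop network in which every node needs an estimate. For a Markov chain, they proposed a myopic Gibbs-sampling schedule combined with a Kalman-consensus filter [2], and evaluated it by simulation. The optimal error, and the existence of an efficient near-optimal policy, were left open.

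We answer both questions for a known chain and a finite catalogue of sensors. The answer rests on the fact that the budget constrains only a *mean*. A false suspicion supported by $y$ nats of evidence has probability at most $e^{-y}$. The network can therefore afford exponentially many observations to examine it, and after a true switch the evidence can grow as a tower of exponentials. In a multi-hop network, each level of this tower costs travel time, and the question becomes where to build it.

### A. Related Literature

Sensor selection for a hidden Markov chain is usually treated as a partially observed Markov decision process. This gives structural results and approximate policies [3], [4], [5]. For uncontrolled observations, Khasminskii and Zeitouni [6] proved that the optimal error probability is asymptotic to an explicit constant times $\varepsilon\ln(1/\varepsilon)$. Sliding-window rules in the same regime are analyzed in [7].

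The closest results with controlled observations concern the detection of a single change. Premkumar and Kumar [8] choose the number of active sensors by dynamic programming. Banerjee and Veeravalli [9] show that a fixed collection of sensors can sleep for most of the pre-change period without a first-order loss in delay. Controlled sensing with a fixed set of actions is treated in [10]. In [9] and [10] the delay is logarithmic in the false-alarm level. The decentralized adaptive sensing results of [11] concern a fixed hypothesis. We know of no earlier result that determines the tracking error uniformly in the number of sensors, or that approximates the distributed problem of [1] within a factor independent of the network.

Several of our tools are borrowed.

- Tower-type behavior under an average resource constraint is known for Gaussian channels with feedback [12]. It also appears in the number of rounds needed to find the most biased coins [13].
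- Our lower bounds begin with the usual change-of-measure argument for detection delay [14].
- Our rounding step is the filtering and clustering method of facility location [15], [16].

### B. Our Contribution

All results hold in the model of Section II, under Assumption 1.

1. We determine the first-order optimal MSE for a fusion center at any fixed budget, uniformly in the number of sensors (Theorem 1). A single-hop network attains the same value without a fusion center or a shared random seed.
2. We show that feedback and the averaging in the constraint are both essential. Removing either one forces an error of order at least $\varepsilon\ln(1/\varepsilon)$ (Theorem 2).
3. On every connected graph, for every budget and every $\varepsilon$, we show that the distributed optimum is within a constant factor of $\varepsilon$ times the value of an explicit covering problem (Theorem 3). The lower bound applies to all adaptive, randomized, nonlinear policies. A deterministic policy matching it can be computed in polynomial time.
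4. We derive closed-form error laws for networks of bounded diameter, lines and grids, when every sensor separates every pair of states (Corollary 1).

We do not treat unknown models, link failures or limits on message size. The constants in Theorem 3 have not been optimized.

### C. Organization

Section II gives the model. Section III treats centralized and single-hop tracking, and Section IV treats arbitrary networks. Section V works out examples, and Section VI concludes. Proofs are in the appendices.

## II. System Model

### A. Network, data and sensing model

The nodes $\{1,\dots,N\}$ form a connected undirected graph with hop distance $d$. We write $\mathcal N(k,r)=\{j:d(j,k)\le r\}$.

The process $X(t)$ is a stationary Markov chain on $M\ge2$ states, and state $a$ is encoded by the unit vector $\mathbf e_a\in\mathbb R^M$. The transition matrix is $I+\varepsilon Q$. Here $\varepsilon\in(0,1]$, and $Q$ is an irreducible generator with $|Q_{aa}|\le1/2$ and stationary law $\pi$.

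Let $B_j(t)\in\{0,1\}$ indicate whether sensor $j$ is active in slot $t$. In state $a$, an active sensor $j$ obtains an observation with a nondegenerate Gaussian density $f_{j,a}$. As in [1], both the mean and the covariance may depend on $a$. Observations are independent across nodes and slots given the state trajectory. The *type* $(f_{j,a})_a$ of each sensor belongs to a fixed finite catalogue.

Let $\mathcal S_{ab}=\{j:f_{j,a}\ne f_{j,b}\}$ be the set of sensors that *separate* $a$ and $b$. A node may separate no pair, in which case it is a pure relay.

**Assumption 1.** For all $a\ne b$, the set $\mathcal S_{ab}$ is nonempty and contains $\mathcal S_{a'b'}$ for some $a'\ne b'$ with $Q_{a'b'}>0$.

The containment is automatic if all transitions are possible. It is also automatic if each sensor separates either all pairs or none.

Throughout, $c$ and $C$ denote positive constants that depend only on $Q$ and the catalogue, and may change from line to line. We write $\log^*y$ for the number of applications of $\log_2$ needed to bring $y$ to at most $1$.

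For an observation $z$ from sensor $j$, let $\xi=\ln(f_{j,b}(z)/f_{j,a}(z))$ be its log-likelihood ratio (LLR) for $b$ against $a$. It is zero if $j\notin\mathcal S_{ab}$. Otherwise it is a polynomial of degree at most two in a Gaussian vector. Since the catalogue is finite, there is a constant $\gamma>0$ such that, for $j\in\mathcal S_{ab}$,

$$
\mathbb P_b(|\xi|>y)\le Ce^{-cy},\qquad c\le\mathbb E_b\xi\le C,\qquad \mathbb E_ae^{\xi/2}=\mathbb E_be^{-\xi/2}\le e^{-\gamma}. \tag{1}
$$

Hence the total LLR $Y$ of $n$ prescribed observations from $\mathcal S_{ab}$ satisfies

$$
\mathbb P_a(Y\ge-y)\le e^{y/2-\gamma n},\qquad \mathbb P_b(Y\le0)\le e^{-\gamma n}. \tag{2}
$$

Fix an integer $K$ with $e^{-\gamma K}\le\kappa:=1/(8M)$.

A *tournament of size $n$* compares each pair of states by the sign of the LLR of $n$ observations that separate the pair. If a state wins all its comparisons, it becomes the new estimate. Otherwise the estimate is unchanged. If the state is constant during the tournament, it wins with probability at least $1-Me^{-\gamma n}$.

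### B. Centralized estimation problem

A fusion center chooses $B(t)$ from the observations before slot $t$, and forms $\hat X(t)$ from those up to and including slot $t$. It may randomize. For a budget $\bar N>0$, the constraint is

$$
\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb E\|B(t)\|_1\le\bar N. \tag{3}
$$

Let $V_{\rm c}$ be the infimum, subject to (3), of

$$
\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb E\|X(t)-\hat X(t)\|^2. \tag{P1}
$$

### C. Distributed estimation problem

In slot $t$, node $k$ first receives what its neighbors sent in slot $t-1$. It then chooses $B_k(t)$, observes if active, forms $\hat X^{(k)}(t)$, and broadcasts one message of arbitrary size. The nodes may share a random seed.

The estimate can therefore use only observations in the *cone*

$$
\mathcal C(k,t)=\{(j,t'):t'\le t-d(j,k)\}.
$$

The decision $B_k(t)$ can use only those in the *strict cone* $\mathcal C(k,t)\setminus\{(k,t)\}$, all of which are from earlier slots. Let $V_{\rm d}$ be the infimum, subject to (3), of

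$$
\limsup_{H\to\infty}\frac1H\sum_{t<H}\frac1N\sum_{k=1}^N\mathbb E\|X(t)-\hat X^{(k)}(t)\|^2. \tag{P2}
$$

A fusion center can simulate the network and average its estimates, so $V_{\rm c}\le V_{\rm d}$.

## III. Centralized and Single-Hop Tracking

Put

$$
A=\ln\frac1\varepsilon,\qquad D_{ab}=\sum_{j=1}^N\mathrm{KL}(f_{j,b}\,\|\,f_{j,a}),\qquad \delta_{ab}=\log^*\frac1\varepsilon+\frac{A}{D_{ab}}.
$$

The first term of $\delta_{ab}$ is the time needed to wake the network. The second is the time needed to confirm a switch from $a$ to $b$ once the network is awake.

### A. The proposed algorithm

For small $\varepsilon$, let $F=\lceil\sqrt{\log^*(1/\varepsilon)}\rceil$ and $L=\lceil2\max_{a\ne b}\delta_{ab}\rceil$. Let $u_1=1$ and $u_{i+1}=2^{u_i}$. For each pair, fix an ordered set $\mathcal S'_{ab}\subseteq\mathcal S_{ab}$ of size $\min\{|\mathcal S_{ab}|,\lceil A\rceil\}$.

**Algorithm 1.** Repeat the following cycle. Throughout a cycle, output the estimate $\mathbf e_a$ held at its start.

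1. *Sleep* for $F$ slots.
2. *Test.* Start with all candidates $b\ne a$ and scores $Y_b=0$. In the $i$-th slot of the test, do the following.
   - For each remaining $b$, read the first $\min\{Ku_i,|\mathcal S'_{ab}|\}$ sensors of $\mathcal S'_{ab}$, and add their LLRs to $Y_b$.
   - Remove $b$ if $Y_b\le-\ln F$.
   - Stop with an alarm if some $Y_b\ge A$. Otherwise stop if no candidate remains or $i=L$.
3. *Identify.* After an alarm, spend $F$ slots on a tournament of size $F$, using one sensor per pair.

### B. The main result

**Theorem 1.** Fix $Q$, the catalogue and $\bar N>0$. As $\varepsilon\to0$,

$$
V_{\rm c}=(2+o(1))\,\varepsilon\sum_{a\ne b}\pi_aQ_{ab}\left[\log^*\frac1\varepsilon+\frac{\ln(1/\varepsilon)}{D_{ab}}\right],
$$

uniformly over all $N$ and all assignments of types that satisfy Assumption 1. On the complete graph, the same formula holds for $V_{\rm d}$. Algorithm 1 attains it, with a mean number of active sensors that tends to zero.

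*Proof.* See Appendix B.

**Remark 1.** For fixed $N$, the second term dominates. The result is then the constant of [6] for a network that is always on, multiplied by the squared distance $2$ between states. If at least $\ln(1/\varepsilon)$ sensors separate each pair, the first term dominates. The leading constant then depends neither on the budget nor on the quality of the sensors. The $o(1)$ term decays very slowly; Corollary 1 gives a nonasymptotic statement.

### C. Hard constraints and data-independent schedules

**Theorem 2.** Fix $Q$, the catalogue and $\bar N>0$. Consider a policy satisfying (3) that either never activates more than $\bar N$ sensors in a slot, or chooses its activations independently of the data. For all sufficiently small $\varepsilon$, uniformly in $N$, its MSE is at least $c\,\varepsilon\ln(1/\varepsilon)/\bar N$.

*Proof.* See Appendix B.

**Remark 2.** Theorem 2 covers any Gibbs sampler whose energy function does not depend on the observations, whatever filter is used with it. In the many-sensor regime, all such schemes are suboptimal by an unbounded factor.

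## IV. Distributed Tracking on an Arbitrary Network

### A. Escalation times

The time needed to collect at node $v$ a total of $n$ observations separating $a$ and $b$ is

$$
\rho_v^{ab}(n)=\min\Big\{r\in\mathbb N:\sum_{j\in\mathcal S_{ab}}(r-d(j,v))_+\ge n\Big\}.
$$

The sum counts the points of a cone at $v$ that lie in its last $r$ slots and belong to sensors in $\mathcal S_{ab}$. For every positive integer $m$ we have $(mr-d)_+\ge m(r-d)_+$, and so

$$
\rho_v^{ab}(mn)\le m\,\rho_v^{ab}(n). \tag{4}
$$

Given positive integers $\Lambda$ and $n$, put $n_0=\Lambda$ and $n_{i+1}=\lceil\log_2n_i\rceil$, stopping at the first index $h$ with $n_h\le n$. The *escalation time* is

$$
T_k^{ab}(\Lambda,n)=\min_{v_0=k,\;v_1,\dots,v_h}\left\{\sum_{i=0}^h\rho_{v_i}^{ab}(n_i)+\sum_{i=0}^{h-1}d(v_i,v_{i+1})\right\}.
$$

It describes a test that begins with at most $n$ observations at a hub $v_h$. The test then moves from hub to hub with exponentially growing batches, and ends with $\Lambda$ observations at $k$. The escalation time is nondecreasing in $\Lambda$ and nonincreasing in $n$.

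### B. The covering problem

Let $\tau_{\max}$ be the least power of two that is at least $1/\varepsilon$, and let $\mathcal T=\{1,2,4,\dots,\tau_{\max}\}$. For $\tau\in\mathcal T$ with $\tau<\tau_{\max}$, define

$$
\Lambda(\tau)=\Big\lceil\log_2\frac1{\varepsilon\tau}\Big\rceil,\qquad
\nu_k(\tau)=\min\{n\ge1:T_k^{ab}(\Lambda(\tau),n)\le\tau\text{ for all }a\ne b\},
$$

with $\min\emptyset=\infty$. The *required rate* is $r_k(\tau)=\nu_k(\tau)/\tau$. We also set $r_k(\tau_{\max})=0$, which corresponds to not tracking at all. The function $r_k$ is nonincreasing.

Write $x(S)=\sum_{j\in S}x_j$, and define

$$
\tau^*=\min\Big\{\frac1N\sum_k\tau_k:\ x\ge0,\ \sum_jx_j\le\bar N,\ \tau_k\in\mathcal T,\ x(\mathcal N(k,\tau_k))\ge r_k(\tau_k)\ \text{for all }k\Big\}. \tag{5}
$$

### C. The proposed algorithm

The algorithm uses a small constant $c_0$ and a large integer constant $C_0$, both fixed in Appendix C.

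**Algorithm 2.**

*Design.*

1. Minimize $N^{-1}\sum_{k,\tau}\tau\,y_{k\tau}$ over $x,y\ge0$, subject to $\sum_jx_j\le\bar N$, $\sum_\tau y_{k\tau}=1$, and
$$
x(\mathcal N(k,\tau))\ge r_k(\tau)\sum_{\tau'\le\tau}y_{k\tau'}.
$$
When $r_k(\tau)=\infty$, replace the last constraint by $y_{k\tau}=0$.
2. Let $\tau_k$ be the least $\tau$ with $\sum_{\tau'\le\tau}y_{k\tau'}\ge1/2$.
3. Nodes with $\varepsilon\tau_k>c_0$ always output $\mathbf e_1$. Scan the other nodes in order of increasing $\tau_k$. A node becomes a *leader* if its ball $\mathcal N(k,\tau_k)$ is disjoint from the balls of all earlier leaders. Otherwise it follows an earlier leader whose ball meets its own.

*Operation.* A leader $k$ uses $\tau=\tau_k$, $\Lambda=\Lambda(\tau)$ and $n=\nu_k(\tau)$. It works in frames of $C_0\tau$ slots, and holds its estimate $a$ fixed during each frame.

4. For each $b\ne a$ in parallel, take hubs attaining $T_k^{ab}(\Lambda,n)$, and send a token to $v_h$. For $i=h,\dots,0$, hub $v_i$ orders $Kn_i$ fresh observations from $\mathcal S_{ab}$, at most $K(\rho_{v_i}^{ab}(n_i)-d(j,v_i))_+$ of them from sensor $j$. The token passes this stage if their total LLR for $b$ against $a$ is positive. Otherwise it is discarded.
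5. If some token passes stage $0$, the leader runs a tournament of size $K\Lambda$, collecting the observations in the same way. This determines its estimate for the next frame.

A sensor is active whenever some order requires it. Each follower outputs the latest estimate received from its leader.

### D. Performance and complexity

**Theorem 3.** There are constants $c,C>0$, depending only on $Q$ and the catalogue, with the following property. For every connected graph, every assignment of types satisfying Assumption 1, every $\bar N>0$ and every $\varepsilon\in(0,1]$,

$$
c\,\varepsilon\tau^*\le V_{\rm d}\le C\,\varepsilon\tau^*.
$$

Algorithm 2 satisfies (3) and has MSE at most $C\varepsilon\tau^*$. For rational $\varepsilon$ and $\bar N$, its design takes time polynomial in $N$ and their encoding lengths.

*Proof.* See Appendices C and D.

**Remark 3.** The lower bound assumes no structure in the competing policy. The main step in Appendix D is to show that any policy with a small error must, with positive probability, produce a pattern of observations that contains an escalation path.

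## V. Examples

We write $\asymp$ for equality up to constant factors.

**Corollary 1.** Suppose that every sensor separates every pair of states, and that $0<\bar N\le N$.

(a) On graphs of diameter at most $d_0$, with constants depending also on $d_0$,

$$
V_{\rm d}\asymp\min\left\{1,\ \varepsilon\left[1+\frac1{\bar N}+\Big(\log^*\frac1\varepsilon-\log^*\bar N\Big)_++\frac{\ln(1/\varepsilon)}N\right]\right\}.
$$

(b) On the $p$-dimensional grid of side $N^{1/p}$, let $R=(\ln(1/\varepsilon)+N/\bar N)^{1/(p+1)}$. If $R\le\min\{N^{1/p},1/\varepsilon\}$, then $V_{\rm d}\asymp\varepsilon R$, with constants depending also on $p$.

*Proof.* See Appendix E.

The line, which is the topology simulated in [1], is the case $p=1$. In the stated range, its optimal error is of order $\varepsilon\sqrt{\ln(1/\varepsilon)+N/\bar N}$. A duty cycle of $1/\ln(1/\varepsilon)$ is thus within a constant factor of keeping every sensor on.

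## VI. Conclusions

For a known Markov chain and a finite catalogue of sensors, we found the first-order optimal error under a mean sensing budget with a fusion center or a single-hop network. We also solved the multi-hop problem up to a constant factor in polynomial time. In both settings, a near-optimal policy samples sparsely and responds to suspicion with exponentially growing batches. It remains open to find the best approximation factor, and to obtain guarantees that are uniform over arbitrarily weak sensors.

## Appendix A: A Change of Measure

Fix a policy that satisfies (3) and has finite MSE. For a large horizon $H$, put

$$
x_j=\frac1H\sum_{t<H+1/\varepsilon}\mathbb EB_j(t),\qquad
\mathcal E_k=\frac1H\sum_{t<H+1/\varepsilon}\mathbb E\|X(t)-\hat X^{(k)}(t)\|^2.
$$

For all large $H$ we have $\sum_jx_j\le2\bar N$. A lower bound on $N^{-1}\sum_k\mathcal E_k$ that holds for all large $H$ is also a lower bound on the MSE. For a fusion center we write $\mathcal E$, and its cone consists of all points up to the current slot.

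Let $s$ be uniform on $\{0,\dots,H-1\}$ and independent of everything else. For $a\ne b$ with $Q_{ab}>0$ and an integer $1\le\ell\le1/\varepsilon$, define two conditional laws:

- $\mathbb P_0$ conditions on the state being $a$ in slots $s,\dots,s+\ell$.
- $\mathbb P_1$ conditions on the state being $a$ in slot $s$ and $b$ in slots $s+1,\dots,s+\ell$.

The conditioning events have probabilities at least $\pi_a/2$ and $\varepsilon\pi_aQ_{ab}(1-\varepsilon\ell/2)$, respectively. For a set $\mathcal R$ of points in slots up to $s+\ell$, let $Y(\mathcal R)$ be the total LLR, for $b$ against $a$, of the observations made in $\mathcal R$ after slot $s$.

**Lemma 1.**

(a) Let $\mathcal R$ be a cone or a strict cone. Consider the information consisting of $s$, the seed, the history up to slot $s$, and the activations and observations in $\mathcal R$. On this information, $d\mathbb P_1/d\mathbb P_0=e^{Y(\mathcal R)}$.

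(b) $\mathbb E_0B_j(s+i)\le Cx_j$ for $1\le i\le\ell$.

(c) With $\hat X=\hat X^{(k)}(s+\ell)$ and $Y=Y(\mathcal C(k,s+\ell))$, for all $\eta,\lambda>0$,
$$
\mathbb P_1(\|\hat X-\mathbf e_a\|>\eta)\le\mathbb P_1(Y>\lambda)+Ce^\lambda\mathcal E_k/\eta^2.
$$

(d) For $0<\eta<1$, summing over all triples $(a,b,\ell)$ as above,
$$
\mathcal E_k\ge(\sqrt2-\eta)^2\sum_{a,b,\ell}\varepsilon\pi_aQ_{ab}(1-\varepsilon\ell/2)\,\mathbb P_1(\|\hat X-\mathbf e_a\|\le\eta).
$$

*Proof.* By the Markov property, $s$, the seed and the history up to $s$ have the same law under $\mathbb P_0$ and $\mathbb P_1$. By the triangle inequality, $\mathcal R$ contains the strict cone of each of its points. Thus each activation in $\mathcal R$ is a function of earlier items of the stated information, and only the observation densities contribute to the likelihood ratio. This proves (a).

Dividing by the probability of the conditioning event gives (b), and also $\mathbb E_0\|\hat X-\mathbf e_a\|^2\le C\mathcal E_k$. Markov's inequality and (a) then give (c).

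For (d), note that the triple $(a,b,\ell)$ specifies the most recent switch at or before a given slot, so different triples give disjoint events. On each of them, an estimate within $\eta$ of $\mathbf e_a$ is at least $\sqrt2-\eta$ from the true state $\mathbf e_b$. ∎

## Appendix B: Proofs of Theorems 1 and 2

By (1), $c|\mathcal S_{ab}|\le D_{ab}\le C|\mathcal S_{ab}|$. Together with Assumption 1, this gives, for small $\varepsilon$,

$$
\log^*(1/\varepsilon)\le L\le CA,\qquad L\le C\sum_{a\ne b}\pi_aQ_{ab}\delta_{ab}. \tag{6}
$$

All $o(\cdot)$ terms below are uniform in $N$ and in the assignment of types.

### 1) Lower bound in Theorem 1

We may assume $\mathcal E\le C\varepsilon A$, since otherwise there is nothing to prove. Fix $\eta\in(0,1/4)$ and a transition $a\to b$. Let $Y_i$ be the total LLR in slots $s+1,\dots,s+i$, with $Y_0=0$.

Define $y_{i+1}=y_i+e^{2y_i}$, starting from some $y_0\ge1$. By (1) and Lemma 1(a,b),

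$$
\mathbb E_1\big[|Y_{i+1}-Y_i|;\,Y_i\le y_i\big]\le C\,\mathbb E_1\big[\|B(s+i+1)\|_1;\,Y_i\le y_i\big]\le C\bar Ne^{y_i}.
$$

Markov's inequality gives $\mathbb P_1(Y_i\le y_i,\ Y_{i+1}>y_{i+1})\le C\bar Ne^{-y_i}$. Choose $y_0$, depending on $\eta$ and $\bar N$, so that these bounds sum to at most $\eta$. Then $Y_i\le y_i$ for all $i\le\ell$ with probability at least $1-\eta$.

Let $i_0$ be the last index with $y_{i_0}\le\eta A$. Since $8y_{i+1}\le2^{8y_i}$, each step increases $\log^*(8y_i)$ by at most one. Hence $i_0\ge\log^*(1/\varepsilon)-O(1)$. Also $i_0\le A$.

Now take $\ell\le i_0+(1-3\eta)A/D_{ab}$. If $\ell>i_0$, the conditional means of the increments of $Y_\ell-Y_{i_0}$ sum to at most $(\ell-i_0)D_{ab}\le(1-3\eta)A$. The remaining martingale has variance at most $C(\ell-i_0)D_{ab}\le CA$. So, whether or not $\ell>i_0$,

$$
\mathbb P_1\big(Y_\ell>(1-\eta)A\big)\le\eta+\frac{C}{\eta^2A}.
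$$

Apply Lemma 1(c) with $\lambda=(1-\eta)A$. Its last term is at most $C\varepsilon^\eta A/\eta^2=o(1)$. Therefore $\mathbb P_1(\|\hat X-\mathbf e_a\|\le\eta)\ge1-\eta-o(1)$.

There are at least $(1-3\eta)\delta_{ab}-O(1)$ such values of $\ell$, and each has $\varepsilon\ell=o(1)$. Apply Lemma 1(d), let $\varepsilon\to0$, and then let $\eta\to0$. This proves the lower bound.

### 2) One cycle of Algorithm 1

Suppose first that the state stays equal to the estimate $a$. For each candidate, $e^{Y_b}$ is a nonnegative martingale with mean one. By the maximal inequality, an alarm has probability at most $M\varepsilon$.

Let $m_i$ be the $i$-th batch size for candidate $b$, and put $\sigma_i=m_1+\dots+m_i$. By (2), the candidate survives $i$ slots with probability at most $\sqrt F\,e^{-\gamma\sigma_i}$. There are two cases.

- If $m_i=Ku_i$, then $m_{i+1}e^{-\gamma\sigma_i}\le K(2\kappa)^{u_i}$.
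- Otherwise $m_{i+1}=m_i$, and $m_{i+1}e^{-\gamma\sigma_i}\le\sigma_ie^{-\gamma\sigma_i}$.

Both series are bounded by a constant. So the expected number of activations in the cycle is at most $C\sqrt F$, including the possible tournament. The same bound holds for the expected number of slots not spent asleep.

Suppose instead that the state stays equal to some $b\ne a$. The maximal inequality for $e^{-Y_b}$ shows that $b$ is removed with probability at most $1/F$. After $\log^*(1/\varepsilon)$ slots, each batch for $b$ is all of $\mathcal S'_{ab}$. Let $D'$ be the mean LLR of such a batch. Either $D'=D_{ab}$ or $D'\ge cA$, and always $D'\le CA$.

The next $\lceil(A+A^{2/3})/D'\rceil$ batches have total mean at least $A+A^{2/3}$ and variance at most $CA$. By Chebyshev's inequality, their total exceeds $A+\ln F$ with probability $1-o(1)$. The tournament also succeeds with probability $1-o(1)$, and $F=o(L)$. Consequently,

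$$
\text{with probability }1-o(1),\text{ the cycle ends within }\delta_{ab}+o(L)\text{ slots with estimate }b. \tag{7}
$$

### 3) Long-run performance of Algorithm 1

Call a maximal run of slots with a wrong estimate an *episode*. A cycle lasts at most $2L$ slots, and $\varepsilon L\to0$. By (7), from any history, the estimate is correct at some time in the next $4L+1$ slots with probability at least $1/2$. So the expected remaining length of an episode is always at most $CL$.

Let $\beta$ be the upper long-run expected fraction of slots not spent asleep. Whether a slot is a sleep slot is determined by the past, so switches in the other slots have rate at most $\varepsilon\beta$. Apart from an initial episode, every episode begins in one of three ways.

1. A switch $a\to b$ occurs in a sleep slot, while the estimate stays at $a$. This has rate at most $\varepsilon\pi_aQ_{ab}$. By (7), the expected length of the episode is at most $\delta_{ab}+o(L)$.
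2. A switch occurs outside the sleep slots, or the estimate changes at the end of a cycle containing such a switch. This has rate at most $2\varepsilon\beta$.
3. The estimate changes after a test and tournament throughout which it was correct. This requires a false alarm, so it has rate at most $M\varepsilon/F$.

In particular, the fraction of wrong slots is at most $C\varepsilon L$.

In each cycle, the activations before the first wrong slot have expectation at most $C\sqrt F$, by comparison with a cycle in which the state is held at the estimate. A cycle that contains a wrong slot uses at most $CLA$ activations. The mean number of active sensors, and hence also $\beta$, is therefore at most

$$
C/\sqrt F+C\varepsilon L^2A=o(1).
$$

Thus (3) holds for small $\varepsilon$, and episodes of the second and third kinds contribute only $o(\varepsilon L)$. Each wrong slot costs $2$, so the MSE is at most

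$$
2\varepsilon\sum_{a\ne b}\pi_aQ_{ab}\delta_{ab}+o(\varepsilon L).
$$

By (6), this matches the lower bound.

Algorithm 1 is deterministic, and in slot $t$ it uses only observations from earlier slots. On the complete graph, every node can run it once active sensors broadcast their observations. This completes the proof of Theorem 1. ∎

### 4) Proof of Theorem 2

It suffices to treat a fusion center, and we may assume $\mathcal E\le\varepsilon^{3/4}$. For either kind of policy, $\mathbb E_1\|B(s+i)\|_1\le2\bar N$. Hence $\mathbb E_1|Y_\ell|\le C\bar N\ell$, and $\mathbb P_1(Y_\ell>A/2)\le1/4$ for $\ell\le cA/\bar N$.

Lemma 1(c), with $\lambda=A/2$ and $\eta=1/2$, gives $\mathbb P_1(\|\hat X-\mathbf e_a\|\le1/2)\ge1/2$ for small $\varepsilon$. Summing over these $\ell$ in Lemma 1(d) proves the claim. ∎

## Appendix C: Proof of the Upper Bound in Theorem 3

### 1) Design

Since $r_k$ is nonincreasing, every feasible point of (5) gives a feasible point of the linear program with the same cost. The choice of $\tau_k$ in Step 2 therefore yields

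$$
\frac1N\sum_k\tau_k\le2\tau^*,\qquad r_k(\tau_k)\le2x(\mathcal N(k,\tau_k)).
$$

The leaders' balls are disjoint, so

$$
\sum_{k\text{ leader}}r_k(\tau_k)\le2\bar N. \tag{8}
$$

If $j$ follows $k$, then $\tau_k\le\tau_j$ and $d(j,k)\le2\tau_j$.

Each escalation time is a shortest-path length in a graph with $h+1$ layers of $N$ nodes. There are $O(1+\log(1/\varepsilon))$ scales, and only values $n\le\Lambda(\tau)$ need to be examined. The design thus takes polynomial time.

### 2) One frame

Fix a leader. A stage with $\rho=\rho_{v_i}^{ab}(n_i)$ takes at most $(K+2)\rho$ slots, including orders and replies. So Step 4 takes at most $(K+3)\tau$ slots. Since $\rho_k^{ab}(\Lambda)\le\tau$ for every pair, Step 5 takes at most $(K+2)\tau$ slots. Both fit in a frame if $C_0\ge2K+6$. Every frame uses at most $C\Lambda$ observations, because $\sum_in_i\le C\Lambda$.

Suppose the state is constant during the frame and equals the estimate. By (2), a token passes stage $i$ with probability at most $\kappa^{n_i}$. A tournament therefore occurs with probability at most $M\kappa^\Lambda\le2^{-\Lambda}\le\varepsilon\tau$. The $n_i$ are distinct positive integers with $n_{i-1}\le2^{n_i}$. So the expected number of observations is at most

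$$
MK\Big(n_h+\sum_{i=1}^h(2\kappa)^{n_i}\Big)+M^3K\Lambda\kappa^\Lambda\le Cn.
$$

Suppose the state is constant and equals $b\ne a$. The token for $b$ is discarded with probability at most $\sum_i\kappa^{n_i}\le2\kappa$, and the tournament fails with probability at most $M\kappa$. The estimate is therefore corrected with probability at least $1/2$.

### 3) Error and budget

Let $w_f$ be the probability that the leader is wrong in the first slot of frame $f$. A switch occurs by the first slot of the next frame with probability at most $C_0\varepsilon\tau$. Hence

$$
w_{f+1}\le C_0\varepsilon\tau+\varepsilon\tau+w_f/2,
$$

and $\limsup_fw_f\le4C_0\varepsilon\tau$. In the limit, a frame contains a wrong estimate or a switch with probability at most $5C_0\varepsilon\tau$.

A follower $j$ incurs an additional error probability of at most $2\varepsilon\tau_j$ from the delay. A node with $\varepsilon\tau_j>c_0$ has MSE at most $2\le2\varepsilon\tau_j/c_0$. So, once $C_0$ and $c_0$ are fixed, every node $j$ has long-run MSE at most $C\varepsilon\tau_j$. The network average is at most $C\varepsilon\tau^*$.

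The mean number of observations per slot ordered by one leader is at most

$$
\frac{Cn}{C_0\tau}+C\varepsilon\Lambda\le\frac n\tau\left(\frac C{C_0}+C\,\varepsilon\tau\Big\lceil\log_2\frac1{\varepsilon\tau}\Big\rceil\right),
$$

where $C$ does not depend on $C_0$ or $c_0$. Choose $C_0$ large and $c_0<1$ small enough that the expression in parentheses is at most $1/2$ whenever $\varepsilon\tau\le c_0$. Then (8) gives (3). ∎

## Appendix D: Proof of the Lower Bound in Theorem 3

We use the notation of Appendix A. For each node $k$, we will find $\tau_k\in\mathcal T$ such that

$$
\tau_k\le C\mathcal E_k/\varepsilon,\qquad r_k(\tau_k)\le\tfrac12x(\mathcal N(k,\tau_k)). \tag{9}
$$

Then $x/2$ and $(\tau_k)$ are feasible for (5), which proves the lower bound.

### 1) A small error forces fast detection

First, $\mathcal E_k\ge c\varepsilon$. Indeed, for $\ell=1$ the cone contains at most one observation after slot $s$. By (1), $\mathbb P_1(Y>\lambda)\le1/4$ for a large constant $\lambda$. Lemma 1(c,d) with $\eta=1/2$ then shows that either $\mathcal E_k\ge c$ or $\mathcal E_k\ge c\varepsilon$.

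Put $\theta=\lceil C_1\mathcal E_k/\varepsilon\rceil$ for a large constant $C_1$, so that $\theta\le C\mathcal E_k/\varepsilon$. Let $c_1$ be a small constant. If $\varepsilon\theta>c_1$, then $\tau_k=\tau_{\max}$ satisfies (9). So assume $\varepsilon\theta\le c_1$, and set

$$
\lambda=\ln\frac1{\varepsilon\theta},\qquad \Lambda=\Big\lceil\log_2\frac1{\varepsilon\theta}\Big\rceil\le2\lambda.
$$

Fix $a\ne b$ with $Q_{ab}>0$. There is some $\ell\le\theta$ with $\mathbb P_1(\|\hat X-\mathbf e_a\|>1/2)\ge3/4$. Otherwise Lemma 1(d) would give $\mathcal E_k\ge c\varepsilon\theta$ with $c$ independent of $C_1$, which is impossible for large $C_1$. Fix such an $\ell$. Since $e^\lambda\mathcal E_k\le1/C_1$, Lemma 1(c) gives

$$
\mathbb P_1(Y>\lambda)\ge1/2. \tag{10}
$$

Call $(j,t)\in\mathcal C(k,s+\ell)$ a *sample* if $t>s$, $j\in\mathcal S_{ab}$ and $B_j(t)=1$. Let $\mu$ be the $\mathbb P_0$-expected number of samples. The likelihood ratio equals one on the event that there are no samples, so this event has the same probability under both laws. By (10) and Lemma 1(b),

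$$
\tfrac12\le\mu\le C\theta\,x(\mathcal N(k,\theta)). \tag{11}
$$

List the samples by slot, breaking ties by node index. Each is selected before its observation is seen. By (1), the absolute LLRs of the first $m$ samples have total $\mathbb P_1$-expectation at most $Cm$. Markov's inequality and (10) then give, for a small constant $c_2\in(0,1]$,

$$
\mathbb P_1(\text{there are at least }c_2\Lambda\text{ samples})\ge3/8. \tag{12}
$$

### 2) Few samples are taken on little evidence

The *rank* of a sample is the number of samples in its strict cone. Let $\mathcal A_q$ be the set of samples of rank at most $q$.

**Lemma 2.** There are numbers $p_q$, with $\ln p_q\le(Cq)^q\ln(64\mu)$ for $q\ge1$, such that

$$
\mathbb P_1\big(|\mathcal A_q|\le p_q\text{ for all }q\ge0\big)\ge7/8.
$$

*Proof.* Put $y_{-1}=0$, and define

$$
p_q=2^{q+6}\mu\,e^{qy_{q-1}},\qquad y_q=C'\ln p_q,
$$

for a large constant $C'$. By (11), $p_q\ge2^{q+5}$. Let $G_q$ be the event that $|\mathcal A_q|\le p_q$ and every sample in $\mathcal A_q$ has LLR at most $y_q$. Let $G_{-1}$ be the sure event.

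The strict cone of a sample in $\mathcal A_q$ contains at most $q$ samples, and each of them has rank at most $q-1$. On $G_{q-1}$, the LLR of this strict cone is thus at most $qy_{q-1}$. Apply Lemma 1(a) separately to the strict cone $\mathcal R_{j,t}$ of each point that could be a sample:

$$
\mathbb E_1\big[|\mathcal A_q|;G_{q-1}\big]\le\sum_{(j,t)}\mathbb P_1\big(B_j(t)=1,\ Y(\mathcal R_{j,t})\le qy_{q-1}\big)\le e^{qy_{q-1}}\mu.
$$

Hence $\mathbb P_1(G_{q-1},\ |\mathcal A_q|>p_q)\le2^{-q-6}$.

Membership of a point in $\mathcal A_q$ is determined by earlier slots. By (1), the probability that one of the first $\lfloor p_q\rfloor$ members has LLR above $y_q$ is at most $Cp_qe^{-cy_q}$. For large $C'$, this is at most $1/p_q\le2^{-q-5}$. Summing both bounds over $q$ shows that all the $G_q$ hold with probability at least $7/8$.

Finally, $p_0=64\mu\ge32$, and the recursion gives $\ln p_q\le Cq\ln p_{q-1}$ for $q\ge1$. ∎

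### 3) Extracting an escalation path

By (12) and Lemma 2, there is an outcome with at least $c_2\Lambda$ samples in which $|\mathcal A_q|\le p_q$ for all $q$. Fix such an outcome.

Let $n=\lceil\max\{\mu,C_2\}\rceil$ for a large constant $C_2$. Let $n_0=\Lambda,n_1,\dots,n_h$ be the sequence defining $T_k^{ab}(\Lambda,n)$.

Suppose $i+3<h$, and put $q=n_{i+3}>n$. Undoing three logarithms gives $\log_2n_i\ge2^{2^{q-1}}$. On the other hand, $\ln p_q\le(Cq)^q\ln(64q)$. So, for large $C_2$,

$$
\max\{p_{n_{i+3}},\,2\}\le c_2n_i/2\qquad\text{whenever }i+3<h. \tag{13}
$$

We construct points $(k_m,t_m)$ whose cones contain at least $c_2n_{3m}$ samples, starting from $(k_0,t_0)=(k,s+\ell)$.

Suppose $3m+3<h$. By (13), at least $c_2n_{3m}/2\ge2$ samples in $\mathcal C(k_m,t_m)$ have rank greater than $n_{3m+3}$. Let $(k_{m+1},t_{m+1})$ be an earliest one. Its rank ensures that its cone contains the required number of samples. Only one point of $\mathcal C(k_m,t_m)$ lies in slot $t_m$, so $t_{m+1}<t_m$. All these high-rank samples lie in the last $t_m-t_{m+1}+1$ slots of that cone. By (4),

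$$
\rho_{k_m}^{ab}(n_{3m})\le C(t_m-t_{m+1}),\qquad d(k_m,k_{m+1})\le t_m-t_{m+1}. \tag{14}
$$

Stop at the first $m$ with $3m+3\ge h$. All samples in this last cone lie in its last $\theta$ slots, so (4) gives $\rho_{k_m}^{ab}(n_{3m})\le C\theta$.

Use each $k_m$ as the hub for stages $3m$, $3m+1$ and $3m+2$, except that the last one serves all remaining stages, of which there are at most four. The bounds (14) telescope, and we obtain

$$
T_k^{ab}(\Lambda,n)\le C\theta,\qquad n\le C\mu\le C\theta\,x(\mathcal N(k,\theta)), \tag{15}
$$

where the second part uses (11).

### 4) Completing the proof

Take the largest $n$ over all transitions with $Q_{ab}>0$. Enlarging $\mathcal S_{ab}$ cannot increase an escalation time. So, by Assumption 1, this $n$ satisfies $T_k^{ab}(\Lambda,n)\le C\theta$ for every pair $a\ne b$, and still $n\le C\theta\,x(\mathcal N(k,\theta))$.

Let $\tau_k$ be the least power of two that is at least $C_3\theta$, capped at $\tau_{\max}$. If $\tau_k=\tau_{\max}$, then (9) holds. Otherwise $\Lambda(\tau_k)\le\Lambda$, and for large $C_3$ we get $\nu_k(\tau_k)\le n$. Therefore

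$$
r_k(\tau_k)\le\frac{n}{C_3\theta}\le\tfrac12x(\mathcal N(k,\tau_k)).
$$

This proves (9), and with it Theorem 3. ∎

## Appendix E: Proof of Corollary 1

By Theorem 3, it suffices to estimate $\tau^*$.

(a) We have $\rho_v^{ab}(m)\asymp1+m/N$. Each step $n_i\mapsto n_{i+1}$ reduces $\log^*$ by exactly one. Hence

$$
T_k^{ab}(\Lambda,n)\asymp1+(\log^*\Lambda-\log^*n)_++\Lambda/N.
$$

Let $W$ be the expression in square brackets in the statement. For the upper bound, take $\tau_k$ to be a power of two of order $CW$, capped at $\tau_{\max}$. Below the cap, the ball is the whole network and $\nu_k(\tau_k)\le\lceil\bar N\rceil\le\bar N\tau_k$. So this choice is feasible.

Conversely, a feasible $\tau=\tau_k<\tau_{\max}$ satisfies $1\le\nu_k(\tau)\le\bar N\tau$ and

$$
C\tau\ge1+\big(\log^*\Lambda(\tau)-\log^*(\bar N\tau)\big)_++\Lambda(\tau)/N.
$$

Since $\Lambda(\tau)+\tau\ge\log_2(1/\varepsilon)$ and $\log^*(\bar N\tau)\le\log^*\bar N+C\tau$, it follows that $\tau\ge cW$. Thus $\tau^*\asymp\min\{W,1/\varepsilon\}$.

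(b) A ball of radius $r\ge1$ has size of order $\min\{r,N^{1/p}\}^p$. Placing every hub at $k$ gives $T_k^{ab}(\Lambda(\tau),1)\le CR$. So $x_j=\bar N/N$ is feasible with all $\tau_k\le CR$.

For the lower bound, we may assume $2\tau^*<\tau_{\max}$, since $R\le1/\varepsilon$. At an optimum of (5), at least half of the nodes have $\tau_k\le2\tau^*$. Each of these nodes satisfies

$$
C\tau_k^{p+1}\ge\Lambda(\tau_k)\ge\log_2(1/\varepsilon)-\tau_k,\qquad x(\mathcal N(k,2\tau^*))\ge\frac1{2\tau^*}.
$$

The first inequality gives $(\tau^*)^{p+1}\ge c\ln(1/\varepsilon)$. Summing the second over these nodes gives $C\bar N(\tau^*)^p\ge N/(4\tau^*)$. Together they give $\tau^*\ge cR$. ∎
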